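# Dimension-Free Rates for the Stochastic Continuum-Armed Bandit Problem with Maxima of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-dimensional continuum-armed bandits, Auer, Ortner and Szepesvári proved a regret bound of $\tilde O(T^\theta)$ with $\theta=\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}$, where $\alpha$ measures the smoothness at a maximum and $\beta\le1$ the volume of the near-optimal actions. We obtain this exponent in every dimension $d$ and under a weaker condition. The near-optimal sets only have to contain nested convex sets of sufficient volume in $k$ of the coordinates. The learner knows neither the coordinates nor the shapes of these sets, and none of our bounds depends on $d$. For cubes the minimax regret is $\Theta(T^\theta)$. For axis-parallel boxes of unknown proportions at most a factor $\sqrt{\ln\ln T}$ is lost. For arbitrary convex sets the minimax regret is $\Theta(T^\theta)$ if $\beta<1$, and it is $T^{\theta+o(1)}$ if $\beta=1$ or $k\le3$. The case $k=3$ uses the Kakeya estimate of Wang and Zahl. A Besicovitch construction shows that for convex sets a power of $\ln T$ cannot always be avoided.

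## 1 Introduction

In a continuum-armed bandit problem on $[0,1]^d$, a learner picks an action $X_t$ at each step $t=1,2,\dots$ and observes a payoff $Y_t\in[0,1]$. Given $X_t$, the payoff is drawn from an unknown distribution $P(\cdot|X_t)$, independently of the past. We write $b(x)$ for the mean of $P(\cdot|x)$, assume that $b$ is measurable, and put $b^*\triangleq\sup_x b(x)$ and $\Delta(x)\triangleq b^*-b(x)$. The regret after $T$ steps is

$$R_T\triangleq Tb^*-\sum_{t=1}^TY_t .$$

Building on work of Kleinberg [2], Auer, Ortner and Szepesvári [1] studied the case $d=1$ under two conditions: $\Delta(x)\le L|x-x^*|^\alpha$ at the maxima $x^*$, and the set $\{\Delta<\varepsilon\}$ has measure at most $M\varepsilon^\beta$. For known $\alpha$ and $\beta<1$ they proved

$$\mathbb E[R_T]=O\big(T^\theta(\ln T)^{1-\theta}\big),\qquad \theta\triangleq\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}, \tag{1}$$

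and showed that the exponent is optimal. For finitely many nondegenerate maxima this gives $O(\sqrt{T\ln T})$. They left higher dimensions open, and asked how the regret scales when only an unknown subset of the variables matters.

Extensions to higher dimensions are available when the learner is told the geometry. The zooming algorithm [3], HOO [4] and the algorithm of Locatelli and Carpentier [5] attain the analogue of (1) up to logarithmic factors, for a given metric, dissimilarity or isotropic Hölder exponent, and without knowing $\beta$. Potfer and Perchet [6] give instance-dependent refinements for a given metric. Some information is indispensable, since an unknown smoothness exponent costs a power of $T$ [5,7]. Bull [8] needs no exponents to reach $\tilde O(\sqrt T)$, but he requires more regularity, such as finitely many maxima that are elliptical or separable along the axes.

For functions of $k$ unknown variables with Hölder exponent $\alpha_0\le1$, Tyagi and Gärtner [9] obtain regret of order $T^{(\alpha_0+k)/(2\alpha_0+k)}(\ln T\,\ln d)^{\alpha_0/(2\alpha_0+k)}$. This corresponds to $\beta=0$. For $\beta=0$ and $d=1$ the logarithm in (1) is known to be removable (see [7]).

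In this paper we show that the geometry can be replaced by a single number, the rate at which the *volume* of a peak shrinks towards its top. We assume that $\Delta\le Lv^\alpha$ on nested convex sets of volume $v$ that constrain $k$ unknown coordinates. We call these sets *cores*. The condition on the measure of $\{\Delta<\varepsilon\}$ stays as it is. Our algorithm is given $\alpha$, $k$ and the type of the cores, but not $\beta$, $L$ or $M$. The results are as follows, with constants independent of $d$.

| Cores | Range | Upper bound | Lower bound |
|---|---|---|---|
| cubes | all $k,\beta$ | $O(T^\theta)$ | $\Omega(T^\theta)$ |
| boxes | all $k,\beta$ | $O(T^\theta\sqrt{\ln\ln T})$ | $\Omega(T^\theta)$ |
| convex | all $k$, $\beta<1$ | $O(T^\theta)$ | $\Omega(T^\theta)$ |
| convex | $k=2$ or $\beta=1$ | $\tilde O(T^\theta)$ | $\Omega(T^\theta)$ |
| convex | $k=3$, all $\beta$ | $T^{\theta+o(1)}$ | $\Omega(T^\theta)$, times a power of $\ln T$ if $1<\beta<1/\alpha$ |

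The first line contains (1) without the logarithm, and it answers the question on unknown variables with the exact dependence on $T$ and $d$. The other lines gain a power of $T$ over the bounds for a fixed isotropic metric. For example, let $\beta=2$ and consider an interior maximum in the plane with Hölder exponents $1/2$ and $2$ along two unknown orthogonal directions. The isotropic bounds give $\tilde O(T^{3/4})$, whereas we obtain $\tilde O(T^{3/5})$. For general convex cores with $k\ge4$ and $\beta>1$, we reach the exponent $\theta$ only conditionally on the Nikodym maximal conjecture.

The main idea is to zoom in with overlapping cells of all possible shapes, and to judge all of them by one common random sample. The number of shapes then enters the sample size only through its logarithm. What has to be controlled is the measure of the union of the cells that look good, and a maximal inequality does this.

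Several ingredients are borrowed. Optimistic zooming comes from [3,4], and randomly drawn arms from infinitely-armed bandits [11]. Tying coordinates together in random groups comes from [9,10]; we add a random shift so that volumes are preserved. Logarithms are avoided by relaxing the confidence near the final scale, as in MOSS [12]. Our restart rule resembles the tests used for model selection in [13].

## 2 Problem Setup and Algorithm

We now state the assumptions, describe the algorithm and outline the analysis. Lebesgue measure is denoted by $m$ in every dimension.

**Assumption 1.** *There are constants $L\ge1$, $\alpha>0$, a set $S$ of $k$ coordinates, and compact convex sets $K_v\subset[0,1]^S$, increasing in $v\in(0,1]$, such that $m(K_v)=v$ and*

$$\Delta(x)\le Lv^\alpha\qquad\text{whenever } x_S\in K_v .$$

The cores $K_v$ may change their shape from scale to scale, and $b$ may depend on all $d$ variables. Cubes and boxes are always axis-parallel, while rectangles may have any orientation.

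For example, suppose that $\Delta(x)\le L\max_{i\in S}|x_i-x_i^*|^{\alpha_i}$. Then Assumption 1 holds with $1/\alpha=\sum_i1/\alpha_i$ and the boxes

$$K_v=\prod_{i\in S}\big(x_i^*+v^{\alpha/\alpha_i}([0,1]-x_i^*)\big).$$

These are cubes when the $\alpha_i$ are equal. For $d=k=1$ this covers the smoothness condition of [1]. If $x^*$ is an interior point, the exponents $\alpha_i$ may also refer to rotated axes. The cores are then rectangles intersected with the unit cube, $\alpha$ is unchanged, and only $L$ has to be adjusted.

**Assumption 2.** *There are constants $M\ge1$, $\beta\ge0$ such that $m(\{x:\Delta(x)<\varepsilon\})\le M\varepsilon^\beta$ for all $\varepsilon>0$.*

The same bound follows for $\{\Delta\le\varepsilon\}$. Together the assumptions give $v\le M(Lv^\alpha)^\beta$ for all $v\le1$, and hence $\alpha\beta\le1$. We put $\kappa\triangleq1/\alpha-\beta\ge0$, so that $\theta=(1+\kappa)/(2+\kappa)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors that depend only on $k,\alpha,\beta,L,M$.

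**Embeddings.** The algorithm works in $Z\triangleq[0,2]^k$ with the uniform probability measure $\mu$. A *random embedding* $\phi:Z\to[0,1]^d$ is defined by

$$\phi(z)_i\triangleq z_{\chi(i)}-\xi_i \pmod 1,\qquad i=1,\dots,d,$$

where all $\chi(i)\in\{1,\dots,k\}$ and $\xi_i\in[0,1]$ are independent and uniform. For each fixed $z$, the point $\phi(z)$ is uniform on $[0,1]^d$. Thus for measurable $g\ge0$,

$$\mathbb E\int_Z g(\phi(z))\,d\mu(z)=\int_{[0,1]^d}g(x)\,dx. \tag{2}$$

**Cells.** Let $a\triangleq8k^{3/2}$ and $v_h\triangleq(2a)^k2^{-h}$. For a rectangle or parallelepiped $C$, let $tC$ be its dilate by $t$ about its center, and let $C^+\triangleq aC\cap Z$. Fix a type of cores: cubes, boxes or convex sets. A *cell system* for this type consists of finite families $\mathcal C_0,\mathcal C_1,\dots$ of open rectangles in $Z$ such that:

- Every $C\in\mathcal C_h$ has $\mu(C)\ge2^{-h}$.
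- If $v_h>1$, the only member of $\mathcal C_h$ is the interior of $Z$.
- If $v_h\le1$, then for each compact $K\subset Z$ of the given type with $m(K)=v_h$, some $C\in\mathcal C_h$ satisfies $C\subset K\subset C^+$.

The quality of a cell system is measured by two numbers $N,H\ge1$. For all $h\le\lceil(\log_4T)/\alpha\rceil$, each point must lie in at most $N$ cells of $\mathcal C_h$, and each measurable $f:Z\to[0,1]$ must satisfy

$$\mu\Big(\bigcup\{C^+: C\in\mathcal C_h,\ \bar f_C>1/12\}\Big)\le H\int f\,d\mu, \tag{3}$$

where $\bar f_C$ is the mean of $f$ over $C$. We put

$$Q\triangleq H\log_2(2N),\qquad s\triangleq\lceil\alpha\log_2Q\rceil,\qquad\gamma\triangleq\tfrac12\min\{1,1/\alpha\}.$$

**Tests.** The algorithm ZOC (zooming with overlapping cells) is shown in Figure 1. It proceeds in *runs*, and each run maintains several independent *searches*. A search has its own embedding $\phi$ and two kinds of points $z\in Z$, called *probes* and *candidates*.

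The $l$-th *measurement* $\hat b_l(z)$ of a point is the average payoff of

$$n_l\triangleq2\cdot4^l(1+D_l)$$

fresh plays of $\phi(z)$. It is taken when first needed and then stored until the end of the run. To *test $z$ at threshold $u$*, we go through $l=1,2,\dots$ and stop with a failure at the first $l$ for which $\hat b_l(z)<u-2^{1-l}$.

- A probe of level $j$ has only the measurements $l\le j$, with $D_l\triangleq j-l$. It *passes* if it does not fail.
- A candidate has infinitely many measurements, with $D_l\triangleq\min\{|l-j_r|,|l-J|\}$ in the notation of Figure 1. It is played until it fails, possibly forever.

---

**Parameters:** $T$, $\alpha$, $k$, and a cell system with its numbers $N,H$.

For $J=\lfloor\log_4T\rfloor,\dots,1,0$, perform a fresh run with accuracy $\varepsilon=2^{-J}$. Stop when $T$ steps have been played in total.

- **Initialization:** For each *rank* $r=0,\dots,J$, create $\lceil6e^k\rceil$ searches. In a search of rank $r$, put $j_r=J-r-s$ and $h_j=\lceil j/\alpha+\gamma r\rceil$. Draw independently
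  - a random embedding $\phi$;
  - for $1\le j\le j_r$, the probes of level $j$, a Poisson process of intensity $\lambda_j\mu$ with $\lambda_j=24(\log_2(2N)+j_r-j)2^{h_j}$;
  - the candidates, a Poisson process of intensity $2^{h_{J-r}}\mu$.
- **Loop:** For $u=1,1-\varepsilon,\dots,\varepsilon$, do the following for each search in turn, with $U_j=Z$ for $j\le0$.
  - For $j=1,\dots,j_r$, test at threshold $u$ the probes of level $j$ in $U_{j-1}$. *Accept* $C\in\mathcal C_{h_j}$ if it contains at least $\lambda_j\mu(C)/2$ of those that pass. Let $U_j$ be the union of the sets $C^+$ over the accepted cells.
  - Test at threshold $u$ the candidates in $U_{j_r}$.

  If the loop ends, set $u=0$ and keep playing an arbitrary action.
- **Abort:** Let $u_t$ be the threshold at step $t$. End the run as soon as the sum of $u_t-Y_t$ over its steps exceeds $4T\varepsilon$.

**Fig. 1.** The **ZOC** algorithm

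---

The run with $J=0$ is never aborted. Since $\gamma\le1/\alpha$, all depths $h_j$ lie in the range covered by $N$ and $H$.

Section 3 bounds the regret of ZOC in terms of $N$ and $H$. Section 4 constructs cell systems and derives the main theorems. Section 5 contains the lower bounds.

## 3 Bounds on the Expected Regret

Assumptions 1 and 2 are in force throughout this section, with cores of the type for which the cell system is built. We first analyze a single run with accuracy $\varepsilon=2^{-J}$. Think of all measurements as drawn in advance, and of the run as continuing with no horizon and no abort. The actual run is an initial segment of this process.

### 3.1 The Threshold Stays High

Let $u_{\min}$ be the lowest threshold reached, and let $G\triangleq(b^*-u_{\min})_+$.

**Lemma 1.** *We have $\mathbb E[G]\lesssim\varepsilon$, and $\mathbb P(G>c_0\varepsilon)\le1/16$ for a constant $c_0\lesssim1$.*

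*Proof.* Let $r_0\ge0$ be the least integer with $L(2a)^{k\alpha}2^{-\alpha\gamma r_0}\le1$. Consider a search of rank $r\ge r_0$.

With probability $k!/k^k\ge e^{-k}$, the map $\chi$ is a bijection from $S$ onto $\{1,\dots,k\}$. Condition on such an embedding. The sets

$$K'_v=\{z:(z_{\chi(i)}-\xi_i)_{i\in S}\in K_v\}$$

are nested subsets of $Z$, with the same type and volume as the cores. On the interior of $K'_v$ we have $\Delta\circ\phi\le Lv^\alpha$. Choose $C_h\in\mathcal C_h$ with $C_h\subset K'_{v_h}\subset C_h^+$, taking the only cell if $v_h>1$. By nestedness and the choice of $r_0$,

$$C_{h'}\subset C_h^+\ \text{ for } h'\ge h,\qquad\quad\Delta\circ\phi\le Lv_{h_j}^\alpha\le2^{-j}\ \text{ on }C_{h_j}. \tag{4}$$

Call a point $z$ *sound* if $\hat b_l(z)\ge b(\phi(z))-2^{-l}$ for all its measurements. By Hoeffding's inequality, a point is unsound with probability at most $\sum_le^{-4(1+D_l)}<0.1$.

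Put $y=\lambda_j\mu(C_{h_j})\ge24(1+j_r-j)$. The number of sound probes of level $j$ in $C_{h_j}$ is Poisson with mean at least $0.9y$. It is less than $y/2$ with probability at most

$$\exp\Big(-\frac{(0.4y)^2}{1.8y}\Big)\le e^{-2(1+j_r-j)}.$$

These probabilities sum over $j\le j_r$ to less than $0.16$. The probability that $C_{h_{J-r}}$ contains no sound candidate is at most $e^{-0.9}<0.41$. Call the search *successful* if $\chi$ is bijective on $S$ and none of these bad events occurs. This happens with probability at least $e^{-k}/4$.

Consider a successful search and a threshold $u\le b^*-2^r\varepsilon$. By (4), a sound probe of level $j$ in $C_{h_j}$ satisfies

$$\hat b_l\ge b^*-2^{-j}-2^{-l}\ge u-2^{1-l}\qquad\text{for all } l\le j,$$

so it passes. By induction on $j$, the cell $C_{h_j}$ lies in $U_{j-1}$ and is accepted. Hence $C_{h_{J-r}}\subset U_{j_r}$. A sound candidate in this cell has mean payoff at least $b^*-2^{r-J}\ge u$ and never fails. The loop therefore cannot get past $u$, which gives $G\le2^r\varepsilon+\varepsilon\le2^{r+1}\varepsilon$.

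All searches of a given rank $r\ge r_0$ are unsuccessful with probability at most $e^{-3/2}<1/4$. By independence,

$$\mathbb P(G>2^{r+1}\varepsilon)\le4^{-(r-r_0+1)}\qquad\text{for all } r\ge r_0,$$

the case $r\ge J$ being trivial because $G\le1$. Both claims follow, with $c_0=2^{r_0+2}$. □

### 3.2 The Explored Region Stays Small

Put $u_0\triangleq b^*-c_0\varepsilon$ and fix a search. Call a probe of level $j$ *high* if $\hat b_j\ge u_0-2^{1-j}$. Let $V_j$ be the union of the sets $C^+$ over those $C\in\mathcal C_{h_j}$ that contain at least $\lambda_j\mu(C)/2$ high probes of level $j$. For $j\le0$ put $V_j=Z$.

At every threshold $u\ge u_0$ we have $U_j\subset V_j$. Given $\phi$, the set $V_j$ is independent of the candidates, of the probes of other levels, and of their measurements.

**Lemma 2.** *For all $j\le j_r$ we have $\mathbb E[\mu(V_j)]\lesssim H2^{-\beta j}$.*

*Proof.* This is trivial for $j\le0$. For $j\ge1$, condition on $\phi$ and let $f(z)$ be the probability that a probe of level $j$ at $z$ is high. Since $\varepsilon\le2^{-j}$, Hoeffding's inequality gives

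$$f(z)\le\exp\big(-4\,(2^j\Delta(\phi(z))-c_0-2)_+^2\big).$$

Apply (2) and split the cube into the sets $\{i\le2^j\Delta<i+1\}$. Assumption 2 yields

$$\mathbb E\int f\,d\mu\le\sum_{i\ge0}M\big((i+1)2^{-j}\big)^\beta e^{-4(i-c_0-2)_+^2}\lesssim2^{-\beta j}. \tag{5}$$

By (3), the cells with $\bar f_C>1/12$ contribute at most $H\int f\,d\mu$ to $\mu(V_j)$.

For any other cell put $y=\lambda_j\mu(C)/2\ge\log_2(2N)$. Its number of high probes is Poisson with mean $2y\bar f_C$. Since $2e\bar f_C\le1/2$, the Chernoff bound shows that this number reaches $y$ with probability at most

$$(2e\bar f_C)^y\le2e\bar f_C\,2^{1-y}\le2e\bar f_C/N .$$

The expected contribution of these cells is therefore at most

$$\frac{2e\,a^k}{N}\sum_{C}\mu(C)\bar f_C\le2e\,a^k\int f\,d\mu.$$

Averaging over $\phi$ and using (5) completes the proof. □

### 3.3 The Cost of Exploration

Let $\Sigma$ be the sum of $u_t-b(X_t)$ over those steps of the run at which $u_t\ge u_0$ and $u_t-b(X_t)>\varepsilon$. Define

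$$\Lambda\triangleq\begin{cases}1,&\beta<1;\\ (1+\ln Q)^2,&\beta=1;\\ H\,Q^{\alpha(\beta-1)},&\beta>1.\end{cases}$$

**Lemma 3.** *We have $\mathbb E[\Sigma]\lesssim\Lambda\,\varepsilon^{-(1+\kappa)}$.*

*Proof.* **A Single Measurement:** Consider a point $z$, and let $x=\phi(z)$. Put $\zeta_1=4$, and $\zeta_l=4+2^l(\hat b_{l-1}(z)-b(x))_+$ for $l\ge2$. Measurement $l$ is taken at most once, and only at a threshold $u$ at which the preceding measurements caused no failure. Hence $u-b(x)\le2^{-l}\zeta_l$. If its steps count towards $\Sigma$, then

$$2^{-l}\zeta_l>\varepsilon\qquad\text{and}\qquad\Delta(x)\le c_0\varepsilon+2^{-l}\zeta_l\le(c_0+1)2^{-l}\zeta_l .$$

By Hoeffding's inequality, $\zeta_l$ is stochastically dominated by a variable $\zeta$ with $\mathbb P(\zeta>4+y)=e^{-y^2}$ for $y\ge0$. The expected contribution of the measurement is thus at most $n_l2^{-l}g_l(x)$, where

$$g_l(x)\triangleq\mathbb E\Big[\zeta\;\mathbb I\big\{\zeta>2^{l-J},\ \Delta(x)\le(c_0+1)2^{-l}\zeta\big\}\Big].$$

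Let $\psi_l\triangleq4^{-(l-J)_+}$. We have $\mathbb I\{\zeta>2^{l-J}\}\le\psi_l\zeta^2$, and all moments of $\zeta$ are finite. Therefore $g_l\lesssim\psi_l$, and Assumption 2 gives $\int g_l\,dx\lesssim\psi_l2^{-\beta l}$.

**A Poisson Process of Points:** Consider the probes of level $j+1$, or the candidates if $j=j_r$, and let $\lambda\mu$ be their intensity. Only the points in $V_j$ can contribute to $\Sigma$. Conditioning on $\phi$ and $V_j$, we see that their expected contribution is at most $\lambda\sum_ln_l2^{-l}\,\mathbb E\int_{V_j}g_l\circ\phi\,d\mu$. By (2) and Lemma 2, this is at most a constant times

$$\lambda\sum_l(1+D_l)\,\psi_l\,2^l\min\{2^{-\beta l},\,H2^{-\beta j}\}. \tag{6}$$

**Bounding the Probes:** We use the second entry of the minimum, together with $\sum_{l\le j}(1+j-l)2^l\lesssim2^j$. Up to a constant, the probes of a search of rank $r$ contribute at most

$$\sum_{j\le j_r}\lambda_jH2^{(1-\beta)j}\lesssim Q\,2^{\gamma r+(1+\kappa)j_r}\le Q^{\alpha(\beta-1)}2^{-\gamma r}\varepsilon^{-(1+\kappa)}\le\Lambda2^{-\gamma r}\varepsilon^{-(1+\kappa)}.$$

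The second inequality uses $2^s\ge Q^\alpha$, the identity $1-\alpha(1+\kappa)=\alpha(\beta-1)$, and $1+\kappa\ge2\gamma$.

**Bounding the Candidates:** Here $j=j_r$ and

$$\lambda\lesssim2^{(J-r)/\alpha+\gamma r}\le2^{J/\alpha-\gamma r}.$$

There are three cases.

- If $\beta<1$, use the first entry of the minimum and $D_l\le|l-J|$. The sum in (6) is $O(2^{(1-\beta)J})$, so (6) is $O(2^{-\gamma r}\varepsilon^{-(1+\kappa)})$.
- If $\beta=1$, the summands are $(1+D_l)\psi_l\min\{1,H2^{l-j_r}\}$. The range $j_r-\log_2H\le l\le J$ contains $O(1+r+\ln Q)$ of them, each of size $O(1+r+\ln Q)$. Outside this range the factor multiplying $1+D_l$ decays geometrically. Since $1/\alpha=1+\kappa$, (6) is $O((1+r)^22^{-\gamma r}\Lambda\varepsilon^{-(1+\kappa)})$.
- If $\beta>1$, use $D_l\le|l-j_r|$, with the second entry for $l\le j_r$ and the first for $l>j_r$. The sum is $O(H2^{(1-\beta)j_r})$. So (6) is at most a constant times
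$$H2^{(J-r)(1+\kappa)+\gamma r+s(\beta-1)}\lesssim2^{-\gamma r}\Lambda\varepsilon^{-(1+\kappa)}.$$

There are $O(1)$ searches of each rank, so summing over $r$ proves the lemma. □

### 3.4 Combining the Runs

**Lemma 4.** *Under Assumptions 1 and 2, ZOC satisfies $\mathbb E[R_T]\lesssim T^\theta\Lambda^{1-\theta}$.*

*Proof.* Write $b^*-Y_t=(u_t-Y_t)+(b^*-u_t)$. By the abort rule, the regret of a run is at most $4T\varepsilon+1+TG$. We have $T\varepsilon\ge\sqrt T$. So by Lemma 1, the expected regret of a run, given that it is started, is $O(T\varepsilon)$.

Next we bound the probability of an abort. By Doob's inequality, the martingale $\sum(b(X_t)-Y_t)$ exceeds $2\sqrt T\le2T\varepsilon$ within $T$ steps with probability at most $1/16$. Suppose that this does not happen, that $G\le c_0\varepsilon$, and that $\Sigma\le T\varepsilon$. Then during the first $T$ steps of the run,

$$\sum(u_t-Y_t)\le T\varepsilon+\Sigma+2T\varepsilon\le4T\varepsilon .$$

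By Lemmas 1 and 3 and Markov's inequality, the run is aborted with probability at most $1/8+O(\Lambda\varepsilon^{-(2+\kappa)}/T)$. This is at most $1/4$ whenever $\varepsilon^{2+\kappa}\ge c_1\Lambda/T$, for a suitable $c_1\lesssim1$.

If no accuracy used by ZOC satisfies this condition, then $T<c_1\Lambda$ and the trivial bound $R_T\le T$ suffices. Otherwise let $\varepsilon^*$ be the smallest accuracy that does. The first run has accuracy at most $2T^{-1/2}$, so $\varepsilon^*\lesssim(\Lambda/T)^{1/(2+\kappa)}$. For $i\ge1$, the run with accuracy $2^i\varepsilon^*$ is started with probability at most $4^{-i}$. Hence

$$\mathbb E[R_T]\lesssim T\varepsilon^*\Big(\sum_{i\le0}2^i+\sum_{i\ge1}2^i4^{-i}\Big)\lesssim T^\theta\Lambda^{1-\theta}. \qquad\square$$

## 4 Choice of the Cells

Only the families $\mathcal C_h$ with $v_h\le1$ need to be specified. Note that $K\subset aC$ and $m(K)=v_h$ already imply $\mu(C)\ge2^{-h}$. When evaluating Lemma 4 we use $1-\theta\le1/2$ and $\alpha(\beta-1)<1$.

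### 4.1 Results for Cubes and Boxes

**Theorem 1.** *Let Assumptions 1 and 2 hold, in any dimension $d\ge k$. If the cores are cubes, then ZOC with dyadic cubes as cells achieves*

$$\mathbb E[R_T]=O(T^\theta).$$

*If the cores are boxes, then ZOC with dyadic boxes as cells achieves*

$$\mathbb E[R_T]=O\big(T^\theta\sqrt{\ln\ln T}\big),$$

*and $O(T^\theta)$ when $\beta<1$. The constants do not depend on $d$.*

*Proof.* An interval of length $y$ contains an open dyadic interval of length in $(y/4,y/2]$, and it is contained in the eightfold dilate of that interval. Apply this to each side of a box $K\subset Z$. We obtain a dyadic box $C$ with sides at most $1$ and $C\subset K\subset C^+$. If $K$ is a cube, so is $C$.

We may therefore let $\mathcal C_h$ consist of the open dyadic cubes, or boxes, in $Z$ with sides at most $1$ and volume between $a^{-k}v_h$ and $v_h$. Dyadic boxes with the same side lengths are disjoint. Thus $N\le1+\log_2a$ for cubes, and $N=O((\ln T)^k)$ for boxes.

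Extend $f$ by zero, and let $f^*(z)$ be the supremum of its means over all boxes containing $z$. The strong maximal theorem [14] states that $\|f^*\|_2\le c_k\|f\|_2$. On the union in (3) we have $f^*>a^{-k}/12$. Since $f^2\le f$, Chebyshev's inequality gives $H=O(1)$.

So $Q=O(1)$ for cubes and $Q=O(\ln\ln T)$ for boxes. In every case $\Lambda\lesssim Q$, and Lemma 4 gives the claims. □

The following consequence contains the square-root bound for nondegenerate maxima.

**Corollary 1.** *Let $b(x)=g(x_S)$ for an unknown set $S$ of $k$ coordinates. Suppose that $g$ is continuous and has finitely many maxima, all interior. Suppose also that $g$ is twice continuously differentiable near each maximum, with nonsingular Hessian there. Then ZOC with $\alpha=2/k$ and dyadic cubes achieves $\mathbb E[R_T]\le c(g)\sqrt T$ for all $d$ and $T$.*

*Proof.* By Taylor's theorem and compactness, $\Delta(x)$ lies between two positive multiples of the squared distance from $x_S$ to the set of maxima. Hence Assumption 1 holds with cubes and $\alpha=2/k$, and Assumption 2 holds with $\beta=k/2$. This gives $\theta=1/2$. □

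### 4.2 Results for Convex Cores

A *$\delta$-tube* in $\mathbb R^k$ is a cylinder of length $1$ and radius $\delta$, in any direction. Let $\nu_k(\delta,p)$ be the least $\nu\ge1$ with the following property. For every measurable $A\subset\mathbb R^k$ and every $\delta'\in[\delta,1]$, the centers of the $\delta'$-tubes in which $A$ has density greater than $p$ form a set of measure at most $\nu\,m(A)$. Markov's inequality gives $\nu_k(\delta,p)\lesssim\delta^{1-k}/p$.

**Lemma 5.** *There is a cell system for convex cores with $\ln N=O(\ln T)$ and*

$$H\lesssim\min\big\{N,\ (\nu_k(\delta,p)\ln T)^k\big\},$$

*where $\delta\asymp T^{-1/(2\alpha)}$ and $p>0$ depends only on $k$.*

*Proof.* **The Cells:** Let $K\subset Z$ be convex with volume $v_h$. By John's theorem, $K$ contains an ellipsoid whose $k$-fold dilate contains $K$. Inscribing a rectangle in this ellipsoid, we get a rectangle $R$ with $R\subset K\subset k^{3/2}R$. Its volume is at least $k^{-3k/2}v_h$ and its sides are at most $2\sqrt k$. So all its sides are at least a constant times $2^{-h}$.

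Round the center, the orthonormal frame and the side lengths of $\frac12R$ to fixed nets whose mesh is a sufficiently small multiple of $2^{-h}$. The resulting open rectangle $C$ satisfies $\frac14R\subset C\subset R$. Since $C$ is symmetric and contains the center of $R$, it follows that $K\subset8k^{3/2}C$.

Let $\mathcal C_h$ consist of all rectangles obtained in this way. There are $2^{O(h)}$ of them, so $\ln N=O(\ln T)$. The union in (3) has measure at most $12a^k\sum_C\mu(C)\bar f_C\le12a^kN\int f\,d\mu$. This is the first bound on $H$.

**From Rectangles to Tubes:** Let $\sigma\asymp2^{-h}$ be a lower bound on the sides of the cells, and extend $f$ by zero. Suppose that $\bar f_C>1/12$ and $z\in C^+$. Then $C\subset z+R'$ for a rectangle $R'$ centered at the origin, whose sides have the form $2^i\sigma$ with $i\ge0$ and are at most $2(a+1)$ times those of $C$.

For each of the $k$ edge directions of $R'$, take the centered cylinder in that direction with radius $\sigma$ and length $2k+1$ times the edge. Draw one uniform point from each cylinder, independently. Their sum is a uniform point of $(2k+1)R'$ plus an independent vector of length at most $k\sigma$. Its density on $R'$ therefore equals $1/m((2k+1)R')$.

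Let $\mathcal Mg(z)$ be the largest mean of $g$ over the cylinders centered at $z$ that have radius $\sigma$ and one of the $O(h)$ lengths occurring here. The density computation shows that the $k$-fold iterate satisfies $\mathcal M^kf>p_0$ on the union in (3), where $p_0>0$ depends only on $k$.

If $0\le g\le1$, then $\mathcal Mg>y$ implies $\mathcal M\mathbb I_{\{g>y/2\}}>y/2$. Treating each length separately and rescaling it to $1$, we obtain

$$m(\{\mathcal Mg>y\})\lesssim h\,\nu_k(\delta,y/2)\;m(\{g>y/2\}).$$

Apply this $k$ times, and then apply Markov's inequality to $f$. This gives the second bound on $H$, with $p=2^{-k}p_0$. □

In the plane, Córdoba [15] proved that the maximal operator over $\delta$-tubes has norm $O(\sqrt{\ln(2/\delta)})$ on $L^2$. Hence

$$\nu_2(\delta,p)\lesssim p^{-2}\ln(2/\delta). \tag{7}$$

In three dimensions we use the following result.

**Lemma 6 (Wang and Zahl [16, Theorem 1.2]).** *For every $\eta>0$ there is $B>1$ such that the following holds for all sufficiently small $\delta$. Let $F_1,\dots,F_n$ be $\delta$-neighborhoods of unit segments, contained in the unit ball of $\mathbb R^3$. Suppose that every $a_1\times a_2\times2$ rectangular prism contains at most $100a_1a_2\delta^{-2}$ of them. If $A_i\subset F_i$ are measurable and $m(A_i)\ge p\,m(F_i)$, then*

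$$m\Big(\bigcup_iA_i\Big)\ge\delta^\eta p^B\sum_im(F_i).$$

We pass from this estimate to one for centers of tubes by a standard slicing argument (compare [18]).

**Lemma 7.** *For all $\eta,p>0$ we have $\nu_3(\delta,p)\le c(\eta,p)\,\delta^{-\eta}$.*

*Proof.* It suffices to treat tubes of one sufficiently small radius $\delta$. Every unit vector has a component of absolute value at least $1/\sqrt3$. At the cost of a factor $3$, we consider only directions for which this is the third component. Let $E$ be the open set of centers of such tubes in which $A$ has density greater than $p$.

Tile space by cubes of side $1/10$. Fix a tile $I$, the unit ball $I'$ with the same center, and a plane $\{x_3=t\}$. Choose a maximal $2\delta$-separated subset of the slice $E\cap I\cap\{x_3=t\}$, and let $n$ be its size. The slice has area at most $4\pi\delta^2n$. For each chosen point, let $F_i\subset I'$ be the $\delta$-neighborhood of the axis of a corresponding tube. Then $A$ has density at least $p/2$ in $F_i$.

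Suppose that an $a_1\times a_2\times2$ prism contains some $F_i$. Then it contains the two cones that join its section by the plane to the endpoints of that axis. The heights of these cones sum to at least $1/\sqrt3$, so the section has area at most $6\sqrt3\,a_1a_2$. Each $F_i$ inside the prism contributes a disc of radius $\delta$ to the section, and these discs do not overlap. Hence the hypothesis of Lemma 6 holds, and

$$m(A\cap I')\ge\delta^\eta(p/2)^B\,\pi\delta^2n .$$

The slice therefore has area at most $4\delta^{-\eta}(2/p)^Bm(A\cap I')$. Integrate over $t$ and sum over the tiles. The balls $I'$ have bounded overlap, so the lemma follows. □

**Theorem 2.** *Let Assumptions 1 and 2 hold with arbitrary convex cores, in any dimension $d\ge k$. With the cells of Lemma 5, ZOC achieves the following bounds, whose constants do not depend on $d$.*

*(a) For every $k$, $\mathbb E[R_T]=O(T^\theta)$ if $\beta<1$, and $\mathbb E[R_T]=O(T^\theta\ln T)$ if $\beta=1$.*

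*(b) For $k=2$ and every $\beta$, $\mathbb E[R_T]=O(T^\theta(\ln T)^{9/2})$.*

*(c) For $k=3$, every $\beta$ and every $\eta>0$, $\mathbb E[R_T]=O(T^{\theta+\eta})$, where the constant also depends on $\eta$.*

*Proof.* In each case we apply Lemmas 4 and 5. For (a), the bound $H\lesssim N$ gives $\ln Q=O(\ln T)$. For (b), inequality (7) gives $H=O((\ln T)^4)$, so $Q=O((\ln T)^5)$ and $\Lambda=O((\ln T)^9)$. For (c), Lemma 7 gives $H=T^{o(1)}$, and hence $\Lambda=T^{o(1)}$. □

The Nikodym maximal conjecture asserts that the maximal operator over $\delta$-tubes has norm $\delta^{-o(1)}$ on $L^k(\mathbb R^k)$. It implies $\nu_k(\delta,p)=\delta^{-o(1)}$. So part (c) extends to every $k$ for which the conjecture holds.

### 4.3 An Unknown Horizon

If $T$ is not given, restart ZOC with horizons $2,4,8,\dots$. Each bound above has the form $T^\theta$ times a nondecreasing factor that changes by at most a constant when $T$ is doubled. Summing over the horizons therefore changes only the constants.

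## 5 Lower Bounds on the Regret

The lower bound of [1] excludes exponents below $\theta$, for a single function and along a sequence of horizons. Here the function may depend on $T$, and we bound the minimax regret at every large horizon. Part (a) below is of a familiar kind (compare [2,4,5]). Part (b) shows that general convex cores are strictly harder than boxes.

**Theorem 3.** *Let $\alpha>0$, $\beta\ge0$, $\alpha\beta\le1$ and $k\ge1$. There are constants $L,M,c>0$ such that the following holds for all sufficiently large $T$, every $d\ge k$ and every algorithm.*

*(a) Some problem satisfying Assumptions 1 and 2 with cubes as cores has $\mathbb E[R_T]\ge c\,T^\theta$.*

*(b) If $k\ge3$ and $1<\beta<1/\alpha$, some problem satisfying Assumptions 1 and 2 with convex cores has*

$$\mathbb E[R_T]\ge c\,T^\theta(\ln T)^{\frac{\alpha(\beta-1)(1-\theta)}{3(1+\alpha\beta)}}.$$

Coordinates that the payoff ignores do not help the learner, and a cylinder over a convex core is again convex. We may therefore assume $d=k$, and $k=3$ in (b). Both parts rest on the next lemma, which hides a peak in one of many sets $E_i$.

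**Lemma 8.** *Let $0<\varepsilon\le\bar\varepsilon\le1/4$ and $c_2\ge1$. Let $W\subset[0,1]^k$ be the cube of volume $\bar\varepsilon^{\,\beta}$ with a corner at the origin. Let $A\subset W$ be measurable, and let $E_i\subset F_i\subset W$ be finitely many pairs of closed parallelepipeds with*

$$F_i\setminus E_i\subset A,\qquad m(A)\le c_2\varepsilon^\beta,\qquad m(F_i)\ge\bar\varepsilon^{1/\alpha}/c_2,\qquad\varepsilon^{1/\alpha}/c_2\le m(E_i)\le c_2\varepsilon^{1/\alpha}.$$

*Suppose that no point lies in more than a fraction $q\le1/16$ of the $E_i$, and that*

$$1/\varepsilon\le T\le1/(100\,q\,\bar\varepsilon\,\varepsilon).$$

*Then every algorithm has $\mathbb E[R_T]\ge T\varepsilon/4$ on some problem that satisfies Assumptions 1 and 2 with $L=c_2^\alpha$ and $M=\max\{2c_2,4^\beta\}$. If all $E_i$ and $F_i$ are cubes, so are the cores.*

*Proof.* Define $\Delta_0$ to be $\varepsilon$ on $A$, $\bar\varepsilon$ on $W\setminus A$, and $\min\{1/4,\|x\|_\infty^{k\alpha}\}$ outside $W$. The last value is at least $\bar\varepsilon$, because $\alpha\beta\le1$. Let $\Delta_i$ agree with $\Delta_0$ outside $E_i$, and let it equal $\varepsilon y^{k\alpha}$ on the boundary of $yE_i$ for $0\le y\le1$. In problem $i$, including $i=0$, the payoffs are Bernoulli with mean $1/2-\Delta_i$. For $i\ge1$ we have $b^*=1/2$.

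**Checking Assumption 1:** As cores take, in this order:

- the sets $yE_i$ for $0<y\le1$;
- the Minkowski convex combinations of $E_i$ and $F_i$;
- the Minkowski convex combinations of $F_i$ and $W$;
- the cubes $[0,y]^k$ containing $W$.

These sets are nested and convex, and their volume $v$ varies continuously. In the four stages, $\Delta_i$ is bounded by $\varepsilon(v/m(E_i))^\alpha$, $\varepsilon$, $\bar\varepsilon$ and $\max\{\bar\varepsilon,v^\alpha\}$ respectively. Each of these is at most $(c_2v)^\alpha$.

**Checking Assumption 2:** The measure of $\{\Delta_i<y\}$ is at most

- $m(E_i)(y/\varepsilon)^{1/\alpha}\le c_2y^\beta$ for $y\le\varepsilon$;
- $m(A)+m(E_i)\le2c_2y^\beta$ for $\varepsilon<y\le\bar\varepsilon$;
- $\bar\varepsilon^{\,\beta}+y^{1/\alpha}\le2y^\beta$ for $\bar\varepsilon<y\le1/4$;
- $1\le(4y)^\beta$ for $y>1/4$.

**Bounding the Regret:** Let $t_0$ be the first time at which $\sum_{t\le t_0}\Delta_0(X_t)\ge T\varepsilon$. Then $t_0\le T$, and this sum is at most $2T\varepsilon$. Let $\Gamma_i$ be the part of the sum that comes from steps with $X_t\in E_i$. The average of $\Gamma_i$ over $i$ is at most $2qT\varepsilon$. Hence the average of $\mathbb P_0(\Gamma_i>T\varepsilon/2)$ is at most $4q\le1/4$.

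All means lie in $[1/4,1/2]$. So for $x\in E_i$, the Kullback–Leibler divergence between the payoff distributions of problems $0$ and $i$ is at most

$$\tfrac{16}3(\Delta_0(x)-\Delta_i(x))^2\le\tfrac{16}3\bar\varepsilon\,\Delta_0(x).$$

Outside $E_i$ it is zero. By the chain rule, the divergence between the laws of the histories up to $t_0$ is at most $\frac{16}3\bar\varepsilon\,\mathbb E_0[\Gamma_i]$. Its average over $i$ is at most $\frac{32}3q\bar\varepsilon T\varepsilon\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Thus some $i$ has $\mathbb P_i(\Gamma_i\le T\varepsilon/2)\ge1/2$. On this event $\sum_{t\le T}\Delta_i(X_t)\ge T\varepsilon/2$, which proves the lemma. □

*Proof of Theorem 3(a).* Take $\varepsilon=\bar\varepsilon=(16T)^{-1/(2+\kappa)}$ and $A=W$. Divide $W$ into $\lceil16\varepsilon^{-\kappa/k}\rceil^k$ equal cubes, and let $E_i=F_i$ be their concentric copies of half the side length. Their volume is $\asymp\varepsilon^{\beta+\kappa}=\varepsilon^{1/\alpha}$, and we may take $q=\varepsilon^\kappa/16$. For large $T$, Lemma 8 applies and gives regret at least $T\varepsilon/4\asymp T^\theta$. □

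*Proof of Theorem 3(b).* We construct tubes whose tips are spread almost evenly, while their remaining parts overlap heavily. For a large integer $n$ put

$$\delta=2^{-n},\qquad\tau=n^{-1/3},\qquad\rho=n^{\frac{\alpha}{3(1+\alpha\beta)}},\qquad w=\rho^{-1/\alpha}.$$

Then $\tau/w=\rho^{-\beta}$.

**A Family of Lines:** Following the Besicovitch construction in the form given by Keich [17], define

$$g_\omega(t)\triangleq\sum_{i=1}^n\omega_i2^{-i}(t+1-i/n),\qquad\omega\in\{0,1\}^n .$$

These lines have slopes in $[0,1]$. If $t\ge0$ and $\omega,\omega'$ first differ at position $i$, then

$$|g_\omega(t)-g_{\omega'}(t)|\ge(t+1-i/n)\Big(2^{-i}-\sum_{j=i+1}^n2^{-j}\Big)\ge t\delta. \tag{8}$$

For $-1\le t\le-\tau$, let $i=\lfloor n(1+t)\rfloor$. The digits after position $i$ move $g_\omega(t)$ within an interval of length at most $\sum_{j>i}2^{-j}(j-i)/n\le2^{1-i}/n$. Therefore

$$m\Big(\bigcup_\omega\big(g_\omega(t)+[0,\delta]\big)\Big)\le2^i\Big(\frac{2^{1-i}}n+\delta\Big)\le\frac2n+2^{-\tau n}\le\frac3n. \tag{9}$$

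**Tubes and Tips:** Draw $n'=\lceil n^{5/3}\rceil$ independent uniform shifts $y\in[0,1]^2$. For each shift and each pair $\omega,\omega'$, consider the parallelepiped

$$\big\{(t,x):\ -1\le t\le\tau+w,\ \ x\in y+(g_\omega(t),g_{\omega'}(t))+[0,\delta]^2\big\}.$$

We call it a tube, and we call its part with $t\ge\tau$ the *tip*. By (9), the parts with $t\le-\tau$ cover volume at most $9n'/n^2=O(\tau)$. The parts with $|t|\le\tau$ lie in a bounded slab of volume $O(\tau)$. So the tubes without their tips cover volume $O(\tau)$.

**The Overlap of the Tips:** Cover the region of the tips by a grid of $O(8^n)$ points with mesh $\delta$ and first coordinate at least $\tau$. Assign to each point $(t,x)$ of the region a grid point $(t',x')$ within distance $\delta$ in every coordinate. Every tip containing $(t,x)$ then satisfies

$$\|x'-y-(g_\omega(t'),g_{\omega'}(t'))\|_\infty\le3\delta.$$

Fix the grid point. For one random shift, the number of pairs $\omega,\omega'$ with this property is at most $49/\tau^2$ by (8), and its mean is at most $4^n(6\delta)^2=36$. A variable $X\in[0,1]$ satisfies $\mathbb E[e^X]\le e^{(e-1)\mathbb E[X]}$, and $36(e-1)<62$. So the total over all shifts exceeds $300n'$ with probability at most

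$$\exp\big(-(300-62)\,n'\tau^2/49\big)\le e^{-4n}.$$

By a union bound over the grid, we can fix the shifts so that no point lies in more than $300n'$ tips. This is a fraction $300\delta^2$ of all tips.

Now take $\lceil1/w\rceil$ copies of the configuration, translated along the $t$-axis by $0,2w,4w,\dots$. Tips of different copies are disjoint, so no point lies in more than a fraction

$$q\triangleq300\,w\,\delta^2$$

of the tips. The tubes without their tips cover volume $O(\tau/w)=O(\rho^{-\beta})$. The whole configuration lies in $[-5,5]^3$.

**Choosing the Scales:** Put $\bar\varepsilon=\delta^{2/\kappa}$ and $\varepsilon=\bar\varepsilon/\rho$, and map $[-5,5]^3$ onto $W$ by a scaling and a translation. Let $F_i$ be the tubes, $E_i$ their tips, and $A=\bigcup_i(F_i\setminus E_i)$. Then

$$m(F_i)\asymp\delta^2\bar\varepsilon^{\,\beta}=\bar\varepsilon^{1/\alpha},\qquad m(E_i)\asymp w\,\bar\varepsilon^{1/\alpha}=\varepsilon^{1/\alpha},\qquad m(A)\lesssim\rho^{-\beta}\bar\varepsilon^{\,\beta}=\varepsilon^\beta .$$

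Lemma 8 thus applies to all horizons between $1/\varepsilon$ and

$$T_n\triangleq\frac1{100\,q\,\bar\varepsilon\,\varepsilon}\asymp\rho^{\beta-1}\varepsilon^{-(2+\kappa)} .$$

The numbers $T_n$ grow exponentially in $n$, and the ratios $T_{n+1}/T_n$ are bounded. Given a large $T$, take the least $n$ with $T_n\ge T$. Then $T\asymp T_n$, $n\asymp\ln T$ and $T\ge1/\varepsilon$. The regret is at least

$$T\varepsilon/4\asymp T^\theta\rho^{(\beta-1)(1-\theta)},$$

which is the claimed bound. □

## 6 Conclusions and Future Work

The exponent found by Auer, Ortner and Szepesvári is determined by two volumes, that of a peak and that of its competitors. In the cases covered by Theorems 1 and 2, it can be attained without knowing which variables matter or how the peak is stretched, and the number of remaining variables has no effect on the bound. For cubes, and for all convex cores when $\beta<1$, the minimax regret is determined up to constants. For $k\ge3$ and $1<\beta<1/\alpha$, arbitrary convex cores cost at least a power of $\ln T$, whereas boxes cost at most $\sqrt{\ln\ln T}$.

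Some gaps remain. For convex cores with $k\ge4$ and $\beta>1$, our proof of the exponent $\theta$ depends on a bound for $\nu_k$ that we have not established. We do not know whether the iterated logarithm for boxes is necessary, nor what the exact additional factor is for convex cores.

The algorithm also needs $\alpha$, as any algorithm with these guarantees must [5,7]. Our constants grow at least exponentially in $k$, and we have not tried to make ZOC computationally efficient. Reducing both costs, and proving high probability bounds of the same order, are natural next steps.

## References

1. Auer, P., Ortner, R., Szepesvári, C.: Improved rates for the stochastic continuum-armed bandit problem. In: COLT 2007, LNAI 4539, 454–468 (2007)
2. Kleinberg, R.: Nearly tight bounds for the continuum-armed bandit problem. In: NIPS 17, 697–704 (2004)
3. Kleinberg, R., Slivkins, A., Upfal, E.: Multi-armed bandits in metric spaces. In: STOC (2008)
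4. Bubeck, S., Munos, R., Stoltz, G., Szepesvári, C.: X-armed bandits. J. Mach. Learn. Res. 12, 1655–1695 (2011)
5. Locatelli, A., Carpentier, A.: Adaptivity to smoothness in X-armed bandits. In: COLT, PMLR 75, 1463–1492 (2018)
6. Potfer, M., Perchet, V.: Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748 (2026)
7. Hadiji, H.: Polynomial cost of adaptation for X-armed bandits. In: NeurIPS 32 (2019)
8. Bull, A.D.: Adaptive-treed bandits. Bernoulli 21, 2289–2307 (2015)
9. Tyagi, H., Gärtner, B.: Continuum armed bandit problem of few variables in high dimensions. In: WAOA (2013); arXiv:1304.5793
10. DeVore, R., Petrova, G., Wojtaszczyk, P.: Approximation of functions of few variables in high dimensions. Constr. Approx. 33, 125–143 (2011)
11. Wang, Y., Audibert, J.-Y., Munos, R.: Algorithms for infinitely many-armed bandits. In: NIPS 21 (2008)
12. Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)
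13. Pacchiano, A., Dann, C., Gentile, C., Bartlett, P.: Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045 (2020)
14. Jessen, B., Marcinkiewicz, J., Zygmund, A.: Note on the differentiability of multiple integrals. Fund. Math. 25, 217–234 (1935)
15. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. 99, 1–22 (1977)
16. Wang, H., Zahl, J.: Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655 (2025)
17. Keich, U.: On $L^p$ bounds for Kakeya's maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. 31, 213–221 (1999)
18. Tao, T.: The Bochner–Riesz conjecture implies the restriction conjecture. Duke Math. J. 96, 363–375 (1999)
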